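# Increasing Coverage Functions Are Polynomially Far from Growing Set Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-varying coverage function can be specified in two ways. One can require that every snapshot be a coverage function and that the value of every set increase with time. Or one can require that each item cover a growing subset of a fixed domain, which is what the random-feature representation used in learning needs. We ask how well functions of the second kind approximate those of the first. On $n$ items the worst-case factor is polynomial: it lies between $\Omega(n^{1/6}/\log n)$ and $O(\sqrt{n\log n})$. For values in $[0,1]$, the best additive error can be $1/2-o(1)$, essentially that of a constant prediction. The two classes also differ statistically. Predicting coverage at a set-dependent deadline takes polynomially many samples for the second kind, and $n^{\Omega(\log(1/\epsilon))}$ samples for the first at small error $\epsilon$.

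## 1 Introduction

A coverage function measures the size of a union of sets. Such functions describe the reach of a group of sources in a social network [2] and the value of a bundle of goods, and much is known about learning and sketching them [3, 4, 5]. In both applications the value of a set also depends on how long one waits.

Du, Liang, Balcan and Song [1] introduced time-varying coverage functions $f(S,t)$ to model this dependence, and they describe them in two ways. In their introduction, $f(\cdot,t)$ is a coverage function for each $t$, and $f(S,\cdot)$ is continuous and monotone for each $S$. We call such an $f$ a *monotone family*. In their formal definition, each item covers a subset of a fixed domain, and these subsets grow. We call such a function *nested*. Their representation by random change points and their learning guarantee concern nested functions. A modeler, however, may know only that each snapshot is a coverage function and that waiting never hurts. Can such a function always be explained, at least approximately, by growing sets?

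That an exact explanation can fail is a classical fact about random sets. Coverage functions are their hitting functionals, and an inequality between hitting functionals is weaker than a coupling by inclusion [6, 7]. Related orders appear in extreme value theory [8]. To our knowledge, the size of the gap has not been studied. For two snapshots it is at most a factor of 2, so a large gap must accumulate over time. The closest quantitative results are static. Monotone submodular functions have $O(\sqrt n\log n)$ approximations by coverage functions, and a polynomial loss is necessary [9, 10, 11]. Those lower bounds do not apply here, because each of our snapshots is exactly a coverage function.

We show that time alone creates a polynomial gap. We construct a smooth monotone family that no nested function approximates within a factor $o(n^{1/6}/\log n)$, or within any fixed additive error below $1/2$ (Theorem 6). The construction replaces the entire domain in every round, and uses expansion to keep each replacement from noticeably lowering the value of any set. Conversely, a greedy algorithm achieves a factor $O(\sqrt{n\log n})$, whatever the horizon and the range of values (Theorem 7). Finally, we prove that monotone families can require superpolynomially many samples for a prediction task that is easy for nested functions (Theorem 9).

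## 2 Monotone and Nested Coverage

We first define the two classes and then examine the simplest way in which they differ.

**Definition.** Let $V$ be a set of $n$ items. A *coverage function* has the form
$$h(S)=\sum_{A\subseteq V}\mu_A\,\mathbb I\{A\cap S\ne\emptyset\},\qquad \mu_A\ge0,$$
where $\mu_A$ is the mass of the points covered by exactly the items in $A$. Nonnegative combinations of coverage functions are coverage functions. So is $1-e^{-h}$: choose each $A$ independently with probability $1-e^{-\mu_A}$, and take the probability that their union meets $S$.

A function $f$ on $2^V\times[0,T]$ is a *monotone family* if each $f(\cdot,t)$ is a coverage function and each $f(S,\cdot)$ is continuous and nondecreasing.

Any pointwise nondecreasing sequence of coverage functions $f_0,f_1,\dots$ extends to a smooth monotone family. Fix a smooth nondecreasing $\zeta:[0,1]\to[0,1]$ that equals 0 near 0 and 1 near 1, and put
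$$f(\cdot,c+u)=(1-\zeta(u))f_c+\zeta(u)f_{c+1}.\tag{1}$$

**Representation.** Following [1, Lemma 1], a function $g$ is *nested* if
$$g(S,t)=Z\,\mathbb E_\tau[\phi_\tau(S,t)],\qquad \phi_\tau(S,t)=\mathbb I\Big\{\min_{s\in S}\tau_s\le t\Big\},\tag{2}$$
for some $Z\ge0$ and some random vector of change points $\tau\in[0,\infty]^V$. We call $\phi_\tau$ a *feature*, and we do not require $g$ to be continuous. The *distortion* of $f$ is the infimum of the $\alpha$ for which some nested $g$ satisfies $f\le g\le\alpha f$ everywhere.

**Splitting.** Every feature, and hence every nested function, satisfies
$$g(S,t')-g(S,t)\le\sum_{s\in S}\big(g(\{s\},t')-g(\{s\},t)\big)\qquad(t\le t').\tag{3}$$
A monotone family can violate (3). Let two items cover the same point, and later let it split into two points, one for each item. The pair gains value while neither item does.

Splitting alone causes only a logarithmic loss in the size of the domain.

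**Lemma 1.** *For $c=1,\dots,K$, let $f_c(S)$ count the points of a finite domain $U_c$ covered by $S$. Suppose each point of $U_{c+1}$ has at most one parent in $U_c$, and an item that covers a point of $U_c$, $c<K$, also covers one of its children. Then the distortion on these $K$ times is at most $1+\log_2\sum_c|U_c|$.*

*Proof.* Take the heavy-path decomposition [12] of the forest. Let $g(S,c)$ count the paths that contain a point of level at most $c$ covered by $S$. This function is nested, and $g(\cdot,c)\ge f_c$ because points of the same level lie on different paths. Each counted path meets the route from a root to a covered point of level $c$. Each such route meets at most $1+\log_2\sum_c|U_c|$ paths. $\square$

## 3 Construction

Our items have two kinds of redundancy. Items in the same *group* are redundant forever. Items with the same *target* are redundant only in the round in which they arrive. A snapshot has to respect the targets of one round. A feature has to respect those of all rounds, and it cannot forget the groups it has touched.

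**Parameters.** Let $k$ be a sufficiently large integer, and set
$$L=\lceil20\ln k\rceil,\quad K=kL,\quad d=KL,\quad R=k^2d,\quad M=16dR.$$
There are $K$ rounds, $M$ targets per round, and a set $P$ of $16KR$ groups. The items are $V=[K]\times P\times\mathbb Z_d$. Thus
$$n=Kd|P|=K^2M=16K^6,\qquad \delta:=e^{-L}\le n^{-3}.$$
A map $\rho_c:P\times\mathbb Z_d\to[M]$ assigns the targets in round $c$. Write $G_p$ for the set of all items in group $p$, and $H_{c,j}$ for the set of items $(c,p,i)$ with $\rho_c(p,i)=j$.

**Expansion.** We need two standard properties of random maps. The first is lossless expansion, which Balcan and Harvey [11] used for their static lower bound.

**Lemma 2.** *There are maps $\rho_1,\dots,\rho_K$ with the following properties.*

- *(P1) For every $c$ and every $B\subseteq P$ with $|B|\le b:=2LR/d$, we have $|\rho_c(B\times\mathbb Z_d)|\ge(d-L)|B|$.*
- *(P2) For all $Y\subseteq P$ and $Q\subseteq[K]\times[M]$, the number of items $(c,p,i)$ with $p\in Y$ and $(c,\rho_c(p,i))\in Q$ is at most $8d|Y||Q|/M+L(|Y|+|Q|)$.*

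Fix such maps. Property (P1) concerns whole groups, but it extends to random parts of groups.

**Lemma 3.** *Let $X\subseteq P\times\mathbb Z_d$ be a random set whose restrictions to different groups are independent. Suppose $\Pr[(p,i)\in X]$ does not depend on $i$. Then for every $c$,*
$$\mathbb E|\rho_c(X)|\ge(1-2/K)\min\{\mathbb E|X|,\,LR\}.$$

Both lemmas are proved in the appendix.

**Snapshots.** Draw independent uniform shifts $\xi_{c,p}\in\mathbb Z_d$. In round $c$, an item $(c',p,i)$ with $c'\le c$ covers the single target
$$\rho_c(p,\ i+\xi_{c',p}-\xi_{c,p}),$$
and items of later rounds cover nothing. Let $F_c(S)$ be the expected number of targets covered by $S$, and let $F_0=0$. Each $F_c$ is a coverage function. For items of round $c$ the shifts cancel, so
$$F_c(G_p)\le d,\qquad F_c(H_{c,j})\le1.\tag{4}$$

For $0\le c\le K$, put $\lambda_c=(1-2/K)^{-c}\in[1,8]$ and define
$$u_c=1-e^{-\lambda_cF_c/R},\qquad f_c(S)=(1-K\delta)\,u_c(S)+c\delta\,\mathbb I\{S\neq\emptyset\}.$$
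These are coverage functions with values in $[0,1]$.

**Lemma 4.** *$f_c(S)\le f_{c+1}(S)$ for every $S\subseteq V$ and $0\le c<K$.*

*Proof.* Let
$$\Sigma=\{(p,i+\xi_{c',p}):(c',p,i)\in S,\ c'\le c\}.$$
Items that give the same element of $\Sigma$ cover the same target in round $c$, so $F_c(S)\le\mathbb E|\Sigma|$.

Now let $X=\{(p,i-\xi_{c+1,p}):(p,i)\in\Sigma\}$. Then $|X|=|\Sigma|$, and $S$ covers all of $\rho_{c+1}(X)$ in round $c+1$. Different groups use independent shifts, and the shifts of round $c+1$ are uniform and independent of $\Sigma$. Lemma 3 therefore gives
$$F_{c+1}(S)\ge(1-2/K)\min\{F_c(S),LR\}.$$
Hence $\lambda_{c+1}F_{c+1}\ge\min\{\lambda_cF_c,LR\}$, and so $u_{c+1}\ge\min\{u_c,1-\delta\}\ge u_c-\delta$. On nonempty sets, the last term of $f_c$ increases by $\delta$ and covers this loss. $\square$

Let $f$ be the smooth monotone family on $[0,K]$ obtained from these snapshots by (1).

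**Small and large values.** We have
$$f(S,c)\le 8F_c(S)/R+K\delta.\tag{5}$$
Since $K\delta\le1/R$, it follows from (4) that
$$f(G_p,K)\le9d/R,\qquad f(H_{c,j},c)\le9/R.\tag{6}$$

For $1\le r\le L$, define a distribution $\mathcal D_r$ on pairs $(S,c)$ as follows. Choose $c\in[K]$ uniformly, and put each item of round $c$ into $S$ independently with probability $rR/(KM)$. Then $\mathbb E|S|=rR$.

Given $c$, the value $F_c(S)$ counts the disjoint sets $H_{c,j}$ that $S$ meets, so it is a sum of independent indicators. By Lemma 3 its mean is at least $(1-2/K)rR$. Thus
$$\mathbb E\,e^{-F_c(S)/R}\le\exp\big(-(1-e^{-1/R})\,\mathbb EF_c(S)\big)\le e^{-r/2},$$
and consequently
$$\mathbb E_{\mathcal D_r}f\ge1-e^{-r/2}-K\delta.\tag{7}$$

## 4 Approximation Error

We now show that no nested function can imitate both (6) and (7). By linearity, it suffices to study one feature.

Fix $\tau$, and call an item $s$ *active* at time $c$ if $\tau_s\le c$. Let $A_c$ be the set of items of round $c$ that are active at time $c$, and let
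$$Y_c=\{p:\phi_\tau(G_p,c)=1\},\qquad Q_c=\{j:\phi_\tau(H_{c,j},c)=1\}.$$
Normalize their sizes as
$$a_c=\frac{R|A_c|}{KM},\qquad y_c=\frac{R|Y_c|}{d|P|},\qquad q_c=\frac{R|Q_c|}{M}.$$
Under $\mathcal D_r$, the probability that $\phi_\tau=1$ given $c$ is at most $ra_c$.

**Lemma 5.** *For $C\subseteq[K]$, let $a=\frac1K\sum_{c\in C}a_c$, $q=\frac1K\sum_{c\in C}q_c$ and $y=\max_{c\in C}y_c$, with $y=0$ if $C$ is empty. Then*
$$a\le\frac{8yq}{k^2}+\frac{y+q}{k}.$$

*Proof.* Assume $C\ne\emptyset$. Active items stay active, so $Y_c\subseteq Y:=Y_{\max C}$ for all $c\in C$. Let $Q=\{(c,j):c\in C,\ j\in Q_c\}$. Every item of $\bigcup_{c\in C}A_c$ is counted in (P2) for this pair, so
$$\frac{an}{R}=\sum_{c\in C}|A_c|\le\frac{8d|Y||Q|}{M}+L(|Y|+|Q|).$$
Substitute $|Y|=yn/(KR)$ and $|Q|=qn/(KR)$, and use $n=K^2M$, $R=k^2d$ and $K=kL$. $\square$

**Theorem 6.** *For every sufficiently large $n$ there is a smooth monotone family $f$ on $n$ items, with values in $[0,1]$, such that:*

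*(i) the distortion of $f$ is $\Omega(n^{1/6}/\log n)$;*

*(ii) every nested $g$ satisfies*
$$\sup_{S,t}|f(S,t)-g(S,t)|\ge\tfrac12-O\big(n^{-1/12}\log^{3/2}n\big).$$

*Proof.* Items that cover nothing can be added freely, so it suffices to treat $n=16K^6$ and the family of Section 3.

(i) Apply Lemma 5 with $C=[K]$. Since $\min\{1,x\}\le\sqrt x$,
$$\mathbb E_{\mathcal D_1}\phi_\tau\le\min\{1,a\}\le\frac{\sqrt{8yq}+y+q}{k}\le\frac{3(y+q)}k.$$
Here $y=y_K$, so both $y$ and $q$ are linear in $\phi_\tau$. Integrating over $\tau$ shows that every nested $g$ satisfies
$$\mathbb E_{\mathcal D_1}g\le\frac3k\left(\frac Rd\,\mathbb E_p\,g(G_p,K)+R\,\mathbb E_{c,j}\,g(H_{c,j},c)\right),$$
where $p,c,j$ are uniform. Suppose $f\le g\le\alpha f$. The left side is at least $1/3$ by (7), and the right side is at most $54\alpha/k$ by (6). Hence $\alpha\ge k/162=\Omega(n^{1/6}/\log n)$.

(ii) Let $\theta=L/\sqrt k=O(n^{-1/12}\log^{3/2}n)$ and $\mathcal D_+=\mathcal D_L$. To draw $(S,c)$ from a second distribution $\mathcal D_-$, choose $c$ uniformly. Independently select each $G_p$ with probability $\theta R/(d|P|)$ and each $H_{c,j}$ with probability $\theta R/M$, and let $S$ be the union of the selected sets.

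By (4) and subadditivity, $\mathbb E_-F_c(S)\le2\theta R$. Then (5) and (7) give
$$\mathbb E_+f-\mathbb E_-f\ge1-e^{-L/2}-2K\delta-16\theta\ge1-17\theta.\tag{8}$$

Fix $\tau$ and take $C=\{c:y_c+q_c\le\sqrt k\}$. For $c\notin C$, the conditional probability under $\mathcal D_-$ that $\phi_\tau=0$ is at most $e^{-\theta(y_c+q_c)}\le\delta$. So $\mathbb E_-\phi_\tau\ge1-|C|/K-\delta$. For the rounds in $C$, Lemma 5 gives $a\le8/k+2/\sqrt k\le3/\sqrt k$. Therefore
$$\mathbb E_+\phi_\tau\le La+1-|C|/K\le\mathbb E_-\phi_\tau+4\theta.$$
The features of $g$ that do not vanish identically have total weight $g(V,K)$. Hence
$$\mathbb E_+g-\mathbb E_-g\le4\theta\,g(V,K).\tag{9}$$
If $\epsilon=\sup|f-g|\le1/2$, then $g(V,K)\le3/2$. Now (8) and (9) imply $2\epsilon\ge1-23\theta$. $\square$

The constant $1/2$ is optimal, because the nested function $\frac12\mathbb I\{S\ne\emptyset\}$ attains it. The failure also holds on average. By (8) and (9), every nested $g\le1$ has mean squared error at least $1/4-o(1)$ under $\frac12(\mathcal D_++\mathcal D_-)$. This is true for any number of features and any distribution of change points.

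The dependence on the number of snapshots is nearly optimal as well. On $K$ time points, $g(\cdot,c)=f_1+\dots+f_c$ is nested and gives a factor of at most $K$. The proof above uses only the times $1,\dots,K$ and gives $\Omega(K/\log K)$. In the worst case, one can hardly improve on keeping a separate domain for every snapshot.

## 5 Approximation Algorithm

The nested function $n\max_{s\in S}f(\{s\},t)$ shows that the distortion is at most $n$. We improve this by adding a linear term whose weights never decrease. The guarantee resembles the static bounds of [9, 10] and the streaming ellipsoid bound of [13]. Unlike the latter, it does not depend on an aspect ratio.

Write $v_s(t)=f(\{s\},t)$, and let $\beta=\sqrt{20n\log_2n}$.

---

**Algorithm 1** GreedyNest

Start with $w_s=0$ for all $s$. Process a finite set of times $t$ in increasing order.

1. Look for a nonempty set $B$ such that, with $\nu=\max_{s\in B}v_s(t)$,
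$$f(B,t)\ge\beta\nu,\qquad\text{and}\qquad v_s(t)>w_s,\quad v_s(t)\ge\nu/n\quad\text{for all }s\in B.$$
2. If there is one, order it as $s_1,s_2,\dots$ and add to each $w_{s_i}$ the marginal value
$$\Delta_{s_i}=f(\{s_1,\dots,s_i\},t)-f(\{s_1,\dots,s_{i-1}\},t).$$
Call this an update of *scale* $\nu$, and return to step 1.
3. Otherwise record $w_s(t)=w_s$ and output
$$g(S,t)=\sum_{s\in S}w_s(t)+(\beta+1)\max_{s\in S}v_s(t).$$

---

We use the algorithm only to prove existence, and make no claim about its running time.

**Theorem 7.** *Every monotone family on $n\ge2$ items has distortion at most $9\sqrt{n\log_2n}+3$.*

*Proof.* An update at time $t$ adds a total of $f(B,t)$. By submodularity, it adds at most $f(S,t)$ to the weight of any set $S$. In particular $\Delta_s\le v_s(t)$, so $w_s\le2v_s(t)$ throughout.

**Number of updates.** Fix $x>0$ and consider the updates with scale in $[x/n,nx]$. Each has $\sum_{s\in B}\Delta_s/v_s(t)\ge\beta$, and each involves only items with $v_s(t)\in[x/n^2,nx]$. This interval meets at most $5\log_2n$ ranges $[2^j,2^{j+1})$. While $v_s(t)$ lies in one such range, $w_s$ gains at most $2^{j+2}$, so $s$ contributes at most 4 to these sums in total. There are therefore at most $20n\log_2n/\beta=\beta$ such updates. In particular, the algorithm terminates.

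**Lower bound on $g$.** The items of $S$ with $w_s(t)\ge v_s(t)$ have joint value at most their total weight. If other items remain, let $\nu$ be their largest singleton value. Those with $v_s(t)\ge\nu/n$ have joint value below $\beta\nu$, since step 1 found no set. The rest have joint value at most $\nu$. By subadditivity, $f(S,t)\le g(S,t)$.

**Upper bound on $g$.** Let $x=f(S,t)$. If $x=0$, then $g(S,t)=0$. Otherwise, divide the updates made up to time $t$ by scale.

- Updates of scale above $nx$ involve only items of value above $x$, so they miss $S$.
- Updates of scale below $x/n$ add at most $2x/n$ to each item in total, because $w_s\le2v_s$ just after each of them.
- At most $\beta$ updates remain, and each adds at most $x$ to the weight of $S$.

Thus $g(S,t)\le(2\beta+3)x$, and $2\beta\le9\sqrt{n\log_2n}$.

**Continuous time.** Run the algorithm on finer and finer dyadic grids of $[0,T]$. The weights are bounded, so along a subsequence they converge at every dyadic time. Define $w_s(t)$ for $t<T$ by taking limits from the right. Both bounds persist because $f$ is continuous.

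Each $w_s$ is now nondecreasing and right-continuous, so the linear term of $g$ is nested. The maximum is nested too, since it is the length of $\bigcup_{s\in S}(0,v_s(t)]$. $\square$

## 6 Sample Complexity

A learner could avoid Theorem 6 by abandoning nested hypotheses. We now show that monotone families are harder for every learner. The parameters of Section 3 are no longer in force.

Suppose each source set has a known deadline $t(S)$. The learner receives $m$ independent source sets, each with its *exact* curve $f(S,\cdot)$. Its error is
$$\mathbb E_S\big[\hat f(S,t(S))-f(S,t(S))\big]^2.$$
An exact curve lets the learner simulate a counting process with that cumulative intensity, so lower bounds here also hold for the observations of [1].

**Nested functions.** For nested targets bounded by 1, a standard argument gives polynomial sample complexity. By Hoeffding's inequality, some average of $W=O(n/\epsilon)$ features is within $\sqrt\epsilon/2$ of the target on all $2^n$ pairs $(S,t(S))$. A change point matters only through its position among the deadlines, so there are $2^{O(n^2W)}$ such averages. Least squares over this class reaches error $\epsilon$ with $\mathrm{poly}(n,1/\epsilon)$ samples.

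**Long chains.** By (3), a nested function bounded by 1 has at most $n/\gamma$ disjoint time intervals in which some set gains $\gamma$. A monotone family can have far more. We combine the parity gadget familiar from visual cryptography [14] with the classical bound on Walsh–Dirichlet kernels [15].

Identify $\mathbb F_2^D$ with $\{0,\dots,2^D-1\}$ by binary expansion, and let $V\subseteq\mathbb F_2^D$. Let $\Theta(S)$ be the sum in $\mathbb F_2^D$ of a uniformly random subset of $S$.

**Lemma 8.** *There are coverage functions $h_0,\dots,h_{2^D-1}$ with values in $[0,1]$ such that, for all $S$ and all $x\ge1$,*
$$h_x(S)-h_{x-1}(S)=\frac1D\Pr[\Theta(S)=x].$$

*Proof.* For $\omega\in\mathbb F_2^D$, define
$$A_\omega=\{s\in V:\langle\omega,s\rangle=1\},\qquad I_x(\omega)=2^{-D}\sum_{z\le x}(-1)^{\langle\omega,z\rangle}.$$
We have $\mathbb E(-1)^{\langle\omega,\Theta(S)\rangle}=\mathbb I\{S\cap A_\omega=\emptyset\}$ and $\sum_\omega I_x(\omega)=1$. Fourier inversion gives
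$$\Pr[\Theta(S)\le x]=1-\sum_{\omega\ne0}I_x(\omega)\,\mathbb I\{S\cap A_\omega\ne\emptyset\}.\tag{10}$$

Let $j=j(\omega)$ be the position of the last 1 in $\omega\ne0$, counted from the most significant digit. The character of $\omega$ sums to zero on each aligned block of $2^{D-j+1}$ integers, and its partial sums within a block have absolute value at most $2^{D-j}$. So $|I_x(\omega)|\le2^{-j(\omega)}$ for every $x$. Exactly $2^{j-1}$ vectors have a given $j$, so $\sum_{\omega\neq0}2^{-j(\omega)}=D/2$. Set
$$h_x(S)=\frac1D\sum_{\omega\ne0}\big(2^{-j(\omega)}-I_x(\omega)\big)\,\mathbb I\{S\cap A_\omega\ne\emptyset\}.$$
The coefficients are nonnegative and sum to at most 1. The formula for the increments follows from (10). $\square$

**Theorem 9.** *Let $k,\ell\ge1$, $n\ge k(2^\ell-1)$ and $\gamma=2^{-k}/(k\ell)$. There are deadlines and a distribution on $k$-element source sets with the following property. Every learner using $m\le\frac12(2^\ell-1)^k$ samples has expected error at least $\gamma^2/8$ on some smooth monotone family with values in $[0,1]$.*

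*In particular, for large $n$ and $2^{-\sqrt n}\le\epsilon\le(\log_2n)^{-3}$, expected error $\epsilon$ requires $n^{\Omega(\log(1/\epsilon))}$ samples.*

*Proof.* Divide $D=k\ell$ digits into $k$ blocks of length $\ell$. The items are the nonzero vectors supported in one block, and any extra items cover nothing. Call $z\in\mathbb F_2^D$ *full* if all its blocks are nonzero, and let $S_z$ consist of its $k$ blocks, viewed as items. Take the uniform distribution on these $(2^\ell-1)^k$ sets, with deadlines $t(S_z)=2z$.

Choose an independent fair bit $\sigma_z$ for each full $z$, and put $\sigma_x=0$ for all other $x$. Define
$$f(\cdot,0)=0,\qquad f(\cdot,2x+1)=h_x\quad(x\ge0),\qquad f(\cdot,2x)=h_{x-1+\sigma_x}\quad(x\ge1),$$
and interpolate by (1). By Lemma 8 this is a monotone family.

The variable $\Theta(S_z)$ equals $z$ with probability $2^{-k}$, and it never equals another full vector. So the curve of $S_z$ depends only on $\sigma_z$, and its value at the deadline is $h_{z-1}(S_z)+\gamma\sigma_z$. A test set is absent from the sample with probability at least $1/2$. In that case its bit is independent of the data, and the expected squared error is at least $\gamma^2/4$. Some choice of $\sigma$ therefore forces error $\gamma^2/8$.

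For the last statement, take $k=\lfloor\frac1{12}\log_2(1/\epsilon)\rfloor$ and $\ell=\lfloor\log_2(n/k)\rfloor$. For large $n$ we get $\gamma^2/8\ge\epsilon^{5/6}/(8k^2)>\epsilon$ and $(2^\ell-1)^k\ge n^{k/2}$. $\square$

For fixed $k$ the exponent is optimal, since there are at most $n^k$ source sets of size $k$. The horizon in this construction is about $2^{D+1}$. The theorem thus shows that learning monotone families must pay for the horizon, or for the peak intensity if time is rescaled, in a task where learning nested functions need not.

## 7 Conclusions

Requiring that the covered sets grow is much stronger than requiring that coverage values grow. The worst-case distortion between the two models is $n^{\Theta(1)}$, the worst-case additive error tends to $1/2$, and their sample complexities can differ superpolynomially. We have not determined the exact distortion exponent, which lies between $1/6$ and $1/2$. We also do not know whether Theorem 9 is tight for source sets of unrestricted size.

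## A Expansion

**Proof of Lemma 2.** Choose all values $\rho_c(p,i)$ independently and uniformly. We use the following Chernoff bound. If a sum of independent indicators has mean at most $x/8$, then it reaches $x$ with probability at most $(e/8)^x\le e^{-x}$.

For (P1), fix $c$ and $B$, and reveal the $d|B|$ values one at a time. Each repeats an earlier value with conditional probability at most $db/M=L/(8d)$. The number of repetitions is therefore dominated by a binomial variable of mean $L|B|/8$. It reaches $L|B|$ with probability at most $e^{-L|B|}\le n^{-3|B|}$. Summing over $c$ and nonempty $B$ gives a failure probability of at most $K\sum_{j\ge1}n^{-2j}=o(1)$.

For (P2), the count is a sum of independent indicators with mean $d|Y||Q|/M$. It exceeds the stated bound with probability at most $n^{-3(|Y|+|Q|)}$, and it cannot do so when both sets are empty. Since $|P|+KM\le n$, at most $n^j$ pairs have $|Y|+|Q|=j$. The total failure probability is again $o(1)$. $\square$

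**Proof of Lemma 3.** Let $x_p=\Pr[(p,i)\in X]$, so that $\mathbb E|X|=d\sum_px_p$. Choose $0\le x'_p\le x_p$ with
$$d\sum_px'_p=\min\{\mathbb E|X|,LR\}.$$
Then $\sum_px'_p\le b/2$. Let $B$ contain each group $p$ independently with probability $x'_p$.

Fix a target $j$. For each group $p$ with $j\in\rho_c(\{p\}\times\mathbb Z_d)$, the part of $X$ in that group reaches $j$ with probability at least $x'_p$. These events are independent across groups. So $j$ is at least as likely to lie in $\rho_c(X)$ as in $\rho_c(B\times\mathbb Z_d)$. Summing over $j$ and applying (P1),
$$\mathbb E|\rho_c(X)|\ge(d-L)\,\mathbb E\big[|B|\,\mathbb I\{|B|\le b\}\big]=(d-L)\sum_px'_p\Pr\big[|B\setminus\{p\}|<b\big].$$
Here we used that $b=2Lk^2$ is an integer. By the Chernoff bound, each probability on the right is at least $1-e^{-b/6}\ge1-1/K$. Since $d-L=(1-1/K)d$ and $(1-1/K)^2\ge1-2/K$, the lemma follows. $\square$
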